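# A Classification of the Smooth Estimands That Admit Model-Free Blinded Sample Size Re-estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Blinded sample size re-estimation usually relies on a model in which the two arms share their nuisance parameters. We ask for which estimands this model can be dropped. The effect is a difference $\theta(P)-\theta(Q)$ of a smooth functional, the arms vary freely over an open set of distributions, and the rule sees only the pooled pilot outcomes.

Suppose that some rule recovers the required sample size as the pilot grows and the effect shrinks. Then, locally on a dense open set, one of three alternatives holds: $\theta$ is a function of one probability, allocation is balanced and $\theta$ is a function of one mean, or the asymptotic variance is itself affine in the distribution. For analytic functionals the conclusion is global. Outside the third class, the only analytic estimands that can be planned at every effect size are binary contrasts, mean differences with balanced allocation, and log mean ratios with allocation inverse to the ratio.

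Huber's estimator fails the criterion. For this estimator, with a fixed threshold, balanced allocation and a bound on the total variation distance between the arms, we give an explicit blinded rule that is asymptotically never too small. It cannot be improved at symmetric pooled distributions.

## 1 Introduction

An internal pilot study allows the size of a trial to be corrected while treatment codes stay sealed. The established procedures concern means (Gould and Shih, 1992; Kieser and Friede, 2003), response probabilities (Gould, 1992) and event rates (Friede and Schmidli, 2010). Govindarajulu (2003) treats means without assuming normality.

Xu, Li and Friede (2026) place such procedures in one framework, which allows any asymptotically linear estimator of the effect and robust $Z$-estimators of the nuisance parameters. Their model gives the arms a common nuisance parameter, while their simulations go beyond it by contaminating one arm only. With 30% contamination and 50 pilot patients per arm, robust re-estimation followed by a comparison of means has power of about 0.48 instead of 0.80 (their Table 2). A natural remedy is to make the final estimator robust too. This raises a prior question. **If the arms may differ in shape, for which estimands do blinded data determine the required sample size at all?**

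The closest results concern particular estimands. Romano (1990) shows, in the context of permutation tests, that the pooled distribution gives the right variance for means under balanced allocation, but generally not for medians. Chung and Romano (2013) compute the pooled and the true variance for general asymptotically linear estimators. Phaibulpanich (2026) bounds their ratio sharply for the Wilcoxon–Mann–Whitney effect with ordinal outcomes. We know of no earlier work that determines all functionals for which the two variances agree.

We do so for smooth functionals, and the obstruction applies to every rule based on the pooled pilot outcomes. Under analyticity, and apart from functionals with affine variance, the three classical types of endpoint are exactly those that can be planned without a model at every effect size. The classification also gives a converse to Romano's result on permutation tests. We then calculate the enlargement of the sample size that blinding requires for Huber's estimator.

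Section 2 gives the framework and results, Section 3 a numerical illustration, and Section 4 conclusions. Proofs and examples are in the Supplementary Materials.

## 2 Model-free blinded sample size re-estimation

### 2.1 General framework

Treatment and control outcomes are independent samples from $P$ and $Q$, allocated in the ratio $r:1$. Put $\gamma=r/(r+1)$. We identify distributions with their densities relative to a reference probability measure $\mu$, and assume the following.

**S1.** $\mathbb B$ is a Banach space continuously embedded in $L^\infty(\mu)$, and no nonzero element of $L^1(\mu)$ annihilates it. The model $\mathcal P$ is a nonempty, convex, relatively open subset of $\{p\in\mathbb B:\int p\,d\mu=1\}$. Each of its densities is bounded away from zero. Write $\mathbb T=\{f\in\mathbb B:\int f\,d\mu=0\}$.

**S2.** The functional $\theta:\mathcal P\to\mathbb R$ has an influence function $\varphi_P\in L^2(\mu)$:
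$$d\theta_P(f)=\int\varphi_Pf\,d\mu\quad(f\in\mathbb T),\qquad \mathbb E_P\varphi_P=0,\qquad v(P):=\mathbb E_P\varphi_P^2>0.$$
Both $\theta$ and $v$ are of class $C^{10}$. We call the estimand *analytic* if both are real-analytic.

Assumption S1 covers finitely many outcome categories and smooth densities on an interval. With $\mathbb B=L^\infty(\mu)$, it also covers arbitrarily small neighbourhoods of a normal or negative binomial working distribution $\mu$.

For an effect $\delta=\theta(P)-\theta(Q)$, one-sided level $\alpha$ and power $1-\beta$, the planning formula of Xu, Li and Friede for the control arm is
$$n=\frac{(z_{1-\alpha}+z_{1-\beta})^2}{\gamma\,\delta^2}\,V(P,Q),\qquad V(P,Q)=(1-\gamma)v(P)+\gamma v(Q).\tag{1}$$
The blinded pilot consists of $\gamma n_p$ treatment outcomes and $(1-\gamma)n_p$ control outcomes in uniformly random order. Its pooled distribution is
$$G=\gamma P+(1-\gamma)Q.$$

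Fix pilot sizes $n_{p,j}\to\infty$ and nonzero effects $\delta_j\to0$, at arbitrary rates. A *scenario* is a sequence $(P_j,Q_j)\to(P,Q)$ in $\mathcal P^2$ with $\theta(P_j)-\theta(Q_j)=\delta_j$ for large $j$. By (1), choosing a sample size amounts to choosing a substitute for $V$. A *blinded rule* is therefore any sequence $\widehat V_j$ of measurable functions of the blinded pilot. It is *consistent* if $\widehat V_j\to V(P,Q)$ in probability in every scenario.

**Remark 1 (Consistency and power).** Lemma 1 of Xu, Li and Friede compares the re-estimated size with a target induced by the chosen estimating equation. Here the target is the size actually required by (1). Under the normal approximation behind (1), a rule converging to $\rho V$ gives power $\Phi\{\sqrt\rho\,(z_{1-\alpha}+z_{1-\beta})-z_{1-\alpha}\}$.

### 2.2 Theoretical results

The first lemma is a variant of known comparisons between permuted and independent samples (Chung and Romano, 2013; Han and Niles-Weed, 2024).

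**Lemma 1 (Contiguity).** *Let $\gamma P_j+(1-\gamma)Q_j=G$, and let $\gamma\,dP_j/dG$ take values in a fixed compact subset of $(0,1)$. Then the law of the blinded pilot and $G^{\otimes n_{p,j}}$ are mutually contiguous.*

**Lemma 2 (A necessary identity).** *Assume S1–S2. If a consistent blinded rule exists, then every point of $\mathcal P$ has a neighbourhood in which*
$$(1-\gamma)v(P)+\gamma v(Q)=v\{\gamma P+(1-\gamma)Q\}\quad\text{whenever }\theta(P)=\theta(Q).\tag{2}$$

Our main result solves this functional equation.

**Theorem 1 (Classification).** *Assume S1–S2, let $r>0$, and suppose that (2) holds near every point. Then every nonempty open subset of $\mathcal P$ contains a ball on which one of the following holds:*

*(a) $\theta(P)=g\{P(A)\}$ for an event $A$;*

*(b) $r=1$ and $\theta(P)=g(\mathbb E_Ph)$ for some $h\in L^2(\mu)$;*

*(c) $v$ is constant, or $r=1$ and $v$ is affine in $P$.*

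*Here $g$ has a nonvanishing derivative. If the estimand is analytic, one of (a)–(c) holds on all of $\mathcal P$.*

*Conversely, a consistent blinded rule exists if (a) or (b) holds on $\mathcal P$, or if (c) holds on $\mathcal P$ with $v(P)=\mathbb E_Ph_0$ for some $h_0\in L^1(\mu)$.*

For analytic estimands and finitely many categories, the criterion is thus necessary and sufficient. Section B shows that variances, quantiles, trimmed means and Huber's functional fail it at every allocation ratio.

**Remark 2 (The third alternative).** Alternative (c) cannot be omitted. For a fixed probability vector $q$, the functional $\arccos\sum_i\sqrt{p_iq_i}$ has $v=1/4$ away from $q$. However, (c) cannot hold on a whole open simplex over which the influence function is uniformly bounded. In that case $v$ tends to zero at every vertex, so an affine $v$ would vanish.

Now let the allocation ratio depend on the planning effect.

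**Corollary 1 (All effect sizes).** *Assume S1–S2, with an analytic estimand and $v$ not affine. For each attainable $\delta$, including zero, let $r(\delta)>0$ be an allocation ratio. Then $V(P,Q)$ is determined by $(G,\delta)$ for all pairs $(P,Q)$ if and only if one of the following holds:*

1. *$\theta(P)=g\{P(A)\}$, with $r(\delta)$ arbitrary;*
2. *$\theta(P)=\mathbb E_Ph$, with $r(\delta)=1$;*
3. *$\theta(P)=c^{-1}\log\mathbb E_Ph$ for some $c\ne0$, with $r(\delta)=e^{-c\delta}$.*

For a log rate ratio with equal follow-up, the third allocation equalizes the expected event counts of the arms. With $c=1$ it gives
$$\frac{v(P)}r+v(Q)=\frac{4\,\mathbb E_Gh^2}{(r+1)(\mathbb E_Gh)^2}-1-\frac1r,\tag{3}$$
whatever the two dispersions are.

**Corollary 2 (Measures of location).** *Let $\theta$ be defined for all distributions with finite rational support, and equal the centre of every symmetric one. For each support with at least two points, suppose that $\theta$ is continuous on the closed simplex and analytic in its interior, with $v>0$ and uniformly bounded influence function there. If a consistent blinded rule exists on each open simplex, then $r=1$ and $\theta$ is the mean.*

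**Remark 3 (Permutation tests).** Suppose that $\theta(P)=\theta(Q)$ and that the estimator is asymptotically linear at $P$, $Q$ and $G$. Let $m$ be the size of the treatment arm. By Theorem 2.1 of Chung and Romano (2013), the permutation distribution of $\sqrt m(\widehat\theta_1-\widehat\theta_2)$ has a centred normal limit with variance $v(G)/(1-\gamma)$. The limiting sampling variance is $V(P,Q)/(1-\gamma)$. These agree exactly when (2) holds. Theorem 1 therefore also classifies the analytic estimands for which the unstudentized permutation test is asymptotically exact throughout this null hypothesis.

When no consistent rule exists, one can ask for a *safe* rule, meaning that $\mathbb P\{\widehat V_j\ge V(P,Q)-\eta\}\to1$ for every $\eta>0$.

Fix $k>0$ in the units of the outcome and put $\psi(x)=\max\{-k,\min(x,k)\}$. Huber's (1964) functional is the root of $\mathbb E_P\psi(X-\theta)=0$, or the midpoint of the roots if there are several. For continuous $P$ its asymptotic variance is
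$$v(P)=\frac{\mathbb E_P\psi^2(X-\theta)}{P(|X-\theta|<k)^2}.$$
Let $0<\varepsilon\le1$. For $Z\sim G$, let $H$ be the quantile function of $\psi^2\{Z-\theta(G)\}$, and define
$$A=\int_0^1H,\quad B=G\{|Z-\theta(G)|<k\},\quad a=\int_{1-\varepsilon/2}^1H-\int_0^{\varepsilon/2}H,\quad b=\min(\varepsilon/2,\,1-B),$$
$$V_\varepsilon(G)=\frac{A(B^2+b^2)+2aBb}{(B^2-b^2)^2}.\tag{4}$$
The next result does not use S1–S2, and its scenarios converge in total variation.

**Theorem 2 (The smallest safe rule for Huber's estimator).** *Let $r=1$, and let $G$ be continuous with $B>\varepsilon/2$. Consider the pairs with pooled distribution $G$, $\theta(P)=\theta(Q)$ and $d_{\rm TV}(P,Q)\le\varepsilon$.*

*(i) Each pair satisfies $V(P,Q)\le V_\varepsilon(G)$. In every scenario converging to such a pair, formula (4) evaluated at the pooled empirical distribution converges in probability to $V_\varepsilon(G)$, and is therefore safe.*

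*(ii) If $G$ is symmetric, the bound is attained. Moreover, any blinded rule that is safe in all these scenarios satisfies $\mathbb P\{\widehat V_j\ge V_\varepsilon(G)-\eta\}\to1$ for every $\eta>0$, even when the pilot is an i.i.d. sample from $G$.*

Since $a\le k^2\varepsilon/2$ and $b\le\varepsilon/2$, we have $V_\varepsilon(G)/v(G)=1+O(\varepsilon^2)$ for fixed $G$. Protection against a small difference in shape is therefore inexpensive.

## 3 Numerical illustration

Take $k=1.345$. For standard normal $G$, the unavoidable factor $V_\varepsilon(G)/v(G)$ is approximately 1.03, 1.25 and 1.54 at $\varepsilon=0.1$, $0.3$ and $1$. In the last case, Remark 1 shows that using $v(G)$ can reduce a planned power of 0.80 to about 0.62.

Table 1 uses the contamination model of Xu, Li and Friede,
$$Q=\mathcal N(0,1),\qquad P=(1-\varepsilon)\mathcal N(0,1)+\varepsilon\mathcal N(0,16).$$
The entries evaluate (1) at these distributions with $\delta=0.5$, $\alpha=0.025$ and $\beta=0.2$. They are first-order values, not simulation results.

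**Table 1.** Sample size per arm, to the nearest integer.

| $\varepsilon$ | Required, means | Required, Huber | Huber, using $v(G)$ | Huber, safe rule (4) |
|---|---|---|---|---|
| 0.1 | 110 | 75 | 75 | 77 |
| 0.2 | 157 | 87 | 84 | 94 |
| 0.3 | 204 | 102 | 95 | 122 |

Both arms are symmetric, so the two analyses target the same location shift. The safe rule retains most of the saving offered by the robust analysis.

## 4 Conclusions

Outside the alternatives of Theorem 1, no choice of estimating function can replace an assumption that links the two arms. For Huber's estimator, Theorem 2 shows that a bound on their total variation distance suffices for a safe design.

The results concern effects of the form $\theta(P)-\theta(Q)$ and rules that see only pooled outcomes. Randomization blocks, as used by Xing and Ganju (2005), carry additional information and are not covered. Extending Theorem 2 to a threshold estimated separately in each arm remains open.

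# Supplementary Materials

## A Proofs

### A.1 Proof of Lemma 1

Write $n=n_{p,j}$. Draw $n$ independent Bernoulli($\gamma$) labels with sum $S$, and then outcomes $Z_i$ from $P_j$ or $Q_j$ according to the labels. Then $Z\sim G^{\otimes n}$, and the blinded pilot has the law of $Z$ given $S=\gamma n$. Its likelihood ratio is
$$L=\mathbb P(S=\gamma n\mid Z)/\mathbb P(S=\gamma n).$$

Given $Z$, the labels are independent with success probabilities $\gamma(dP_j/dG)(Z_i)$. Thus $S$ has conditional mean $\gamma n+O_p(\sqrt n)$ and conditional variance between two positive multiples of $n$.

For any sum $S$ of independent Bernoulli variables with variance $s^2$, Platonov's local limit theorem (see Pitman, 1997) states that
$$\sup_l\left|s\,\mathbb P(S=l)-\phi\{(l-\mathbb ES)/s\}\right|\le C/s,$$
where $\phi$ is the standard normal density and $C$ is universal. Hence $L$ is bounded above, and is bounded away from zero in $G^{\otimes n}$-probability. This gives both contiguities. $\square$

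### A.2 Proof of Lemma 2

Choose $f\in\mathbb T$ and a ball about the given point on which $d\theta(f)>0$. For $P,Q$ in this ball with $\theta(P)=\theta(Q)$, consider
$$P_t=P+(1-\gamma)tf,\qquad Q_t=Q-\gamma tf.\tag{5}$$
The pooled distribution remains $G$, and $\theta(P_t)-\theta(Q_t)$ has a positive derivative at zero. Suitable $t_j\to0$ therefore give a scenario with limit $(P,Q)$. The same construction gives a scenario with limit $(G,G)$.

A consistent rule tends to $V(P,Q)$ in the first scenario and to $v(G)$ in the second. By Lemma 1, these limits are equal. $\square$

### A.3 Proof of Theorem 1

We work in a ball where (2) holds, and pass to smaller balls when needed. Write $w=d\theta$ and $u=dv$, with values in $\mathbb T^*$. We may assume that $w(f_0)>0$ throughout, for a fixed $f_0$.

Call $P$ *flat* if $d^2\theta_P(f,f)=0$ for every $f\in\ker w(P)$. The points that are not flat form an open set.

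For $r=1$, identity (2) makes the graph of $v$ a locus of midpoints of chords. Such surfaces belong to Lie's theory of translation surfaces (see Scheffers, 1904), which suggested Steps 4–7. No result of that theory is assumed.

**Step 1: flat level sets.** Suppose that every point is flat. Each level set is locally the graph of a function with zero second derivative, and hence a piece of a hyperplane. Take a curve $P_c$ with $\theta(P_c)=c$ and put $w_c=w(P_c)$. Then $w_c(P-P_c)=0$ for $c=\theta(P)$. Differentiation in $P$ gives
$$w(P)=\frac{w_c}{1-\dot w_c(P-P_c)}.$$
For $f\in\ker w_c$, the function $\varphi_{P_c}$ remains centred under $P_c+tf$. Therefore
$$y(t):=v(P_c+tf)=\frac{v(P_c)+t\int\varphi_{P_c}^2f\,d\mu}{\{1-t\dot w_c(f)\}^2}.\tag{6}$$

On this segment, (2) reads $(1-\gamma)y(s)+\gamma y(t)=y\{\gamma s+(1-\gamma)t\}$. Thus $y$ is affine, and is constant if $\gamma\ne1/2$. Since $v(P_c)>0$, comparison of degrees in (6) forces $\dot w_c(f)=0$.

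Hence $\dot w_c$ is proportional to $w_c$, so the direction of $w$ is constant. It follows that $\theta=g(\mathbb E_Ph)$, where $h=\varphi_{P_c}$ for one fixed $c$.

If $r\neq1$, then also $\int h^2f\,d\mu=0$ for all $f\in\mathbb T$ with $\int hf\,d\mu=0$. By S1, $h^2\in\operatorname{span}(1,h)$. Thus $h$ takes two values, which gives (a).

**Step 2: unequal allocation.** Let $\gamma\ne1/2$, and let $P(t)$ be a curve in a level set with $P(0)=Q$ and $P'(0)=f$. Differentiating (2) gives $(1-2\gamma)u(f)=0$. Hence $v=\chi(\theta)$ locally, for some function $\chi$.

Either $v$ is constant, or $\chi'\ne0$ on a smaller ball. In the second case, (2) implies $\theta\{\gamma P(t)+(1-\gamma)Q\}=\theta(Q)$. Differentiate this equation and $\theta\{P(t)\}=\theta(Q)$ twice, and eliminate $P''(0)$. The result is $\gamma(1-\gamma)d^2\theta_Q(f,f)=0$, so Step 1 applies.

**Step 3: equal allocation.** We may now assume that $r=1$ and that no point is flat. The function $v(P)+v(Q)-2v\{(P+Q)/2\}$ vanishes on the hypersurface $\theta(P)=\theta(Q)$. Its derivative is therefore proportional to $(w(P),-w(Q))$. With $G=(P+Q)/2$, this says that for some scalar $\lambda$,
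$$u(P)-u(G)=\lambda w(P),\qquad u(P)-u(Q)=\lambda\{w(P)+w(Q)\}.\tag{7}$$
Letting $Q\to P$ within the level set gives a linear form $\omega$ on $\ker w$ such that
$$du(f)=\omega(f)\,w\qquad(f\in\ker w).\tag{8}$$

Every open piece of a level set contains two points with different tangent hyperplanes. At such a pair, the midpoint map has a surjective derivative. The midpoints of the piece therefore contain an open set.

If $\omega$ vanishes everywhere, then $u$ is constant on a connected piece of a level set. By (7), $\lambda=0$ and $u$ takes the same value at all midpoints. Thus $v$ is affine on a ball, which gives (c).

Otherwise we may assume that $\omega\neq0$ everywhere. Steps 4–7 show that this is impossible.

**Step 4: reduction to two moments.** Consider a curve in a level set, parametrized so that $\omega\{P'(s)\}=1$. Along it $u'=w$, and (7) gives
$$\{u(s+d)-u(s-d)\}\wedge\{w(s+d)+w(s-d)\}=0.$$
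The coefficients of $d^3$ and $d^5$ are $\frac43w\wedge w''$ and $\frac2{15}w\wedge w^{(4)}$. Consequently, for a scalar function $K$,
$$w''=-Kw,\qquad K'\,w\wedge w'=0.\tag{9}$$

Fix $P_0$ and $f\in\ker w(P_0)$ with $\omega(f)=1$. Write the level set as a graph over $\ker w(P_0)$. Lift to it the curves $sf+s^2y$, where $y\in\ker w(P_0)$, $\|y\|<1$ and $0\le s\le s_0$. For small $s_0$, all of them can be reparametrized as above.

These curves share the initial values of $w$ and $w'$. By (9), $w$ stays in $W=\operatorname{span}\{w(P_0),dw_{P_0}(f)\}$ along each of them. Their endpoints fill a connected open piece of the level set. This piece is not flat, so $\dim W=2$.

By (8), $u$ takes values in a fixed coset $\ell+W$ on the piece. By (7), the same holds on a ball of midpoints. On that ball $du$ takes values in $W$, so (8) shows that $w\in W$.

Since $W$ is spanned by two values of $w$, it is represented by a pair $h=(h_1,h_2)$ of functions in $L^2(\mu)$. With $x=\mathbb E_Ph$, we conclude that $\theta=\vartheta(x)$ and that $v-\ell(P-P_0)$ depends only on $x$. Also,
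$$v=\mathbb E_P\{\nabla\vartheta(x)\cdot h\}^2-\{\nabla\vartheta(x)\cdot x\}^2.$$
For $f\in\mathbb T$ with $\int hf\,d\mu=0$, differentiation gives $\int\{\nabla\vartheta(x)\cdot h\}^2f\,d\mu=\ell(f)$, whatever the value of $x$. Fix $x_0$. By S1, the function
$$y\mapsto\{\nabla\vartheta(x)\cdot y\}^2-\{\nabla\vartheta(x_0)\cdot y\}^2$$
agrees with an affine function on the support of the law of $h$.

This support contains three affinely independent points $y_1,y_2,y_3$. Let $b_i(x)$ be the corresponding barycentric coordinates, which may be negative. The expectation of the displayed function equals the $b_i(x)$-weighted sum of its values at the $y_i$. Hence $v$ differs by an affine function of $P$ from
$$F(x)=\sum_{i=1}^3b_i(x)\{\nabla\vartheta(x)\cdot y_i\}^2-\{\nabla\vartheta(x)\cdot x\}^2.\tag{10}$$

The pair $(\vartheta,F)$ satisfies (2) on a disc. From now on, write $w=\nabla\vartheta$ and $u=\nabla F$, so that (7)–(9) still hold. The level curves have nonzero curvature. The Hessian of $F$ is nonsingular, by (8) and $\omega\neq0$.

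**Step 5: an equation on a level curve.** Choose local coordinates $x(s,c)$ with $\vartheta=c$ and $u_s=w$. Primes denote derivatives in $s$. Nonzero curvature gives $w'\cdot x'\ne0$ and $w\wedge w'\ne0$. By (9), both $K$ and $w\wedge w'$ depend only on $c$.

Put $q=1/(w'\cdot x')$. Symmetry of the Hessian gives $u_c\cdot x_s=u_s\cdot x_c=1$. Thus $u_c-qw'$ is orthogonal to $x_s$, and hence parallel to $w$. Therefore
$$q=\frac{w\wedge u_c}{w\wedge w'}.\tag{11}$$

If $K$ vanishes for all $c$, then $u$ is quadratic in $s$ and $q$ is a polynomial in $s$. In this case fix any $c$.

Otherwise fix $c$ with $K\neq0$, and put $\kappa=\sqrt{-K}$. Near this level,
$$u=u_0+u_+e^{\kappa s}+u_-e^{-\kappa s},$$
with coefficients depending on $c$. The term of $u_c$ that comes from differentiating $\kappa$ is $(\kappa_c/\kappa)sw$, which does not contribute to (11). So $q$ is a Laurent polynomial in $e^{\kappa s}$ with exponents between $-2$ and $2$.

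On the fixed level curve, define $R=u\cdot x-F$. Then $R'=w\cdot x$, $R''=w'\cdot x$, and
$$R'''+KR'=1/q.\tag{12}$$
Since $w\wedge w'$ is a nonzero constant, $x$ is a linear combination of $R'$ and $R''$ with entire coefficients. Equation (10) thus takes the form
$$(R')^2=R+a_0+a_1R'+a_2R'',\tag{13}$$
where the $a_i$ are entire functions of $s$. If $K\ne0$, they have period $2\pi i/\kappa$.

**Step 6: the level curve lifts to a cubic.** By (12), $R$ continues analytically along every complex path that avoids the zeros of $q$. Equation (13) persists under continuation.

Continue $R$ around a closed path or, if $K\ne0$, through one period followed by translation back. This replaces $R$ by $R+E$, where $E'''+KE'=0$. The function $E$ is entire, and is periodic if $K\neq0$. Repeating the operation shows that $R+lE$ satisfies (13) for every positive integer $l$. The coefficient of $l^2$ gives $E'=0$, and the coefficient of $l$ then gives $E=0$.

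Thus $R$ is single-valued, and is periodic if $K\neq0$. Variation of constants in (12) shows that it is meromorphic. At a zero of $q$ it would have a pole, of some order $p\ge1$. The left side of (13) would then have a pole of order $2p+2$, and the right side one of order at most $p+2$. Hence $q$ has no complex zero.

If $K=0$, then $q$ is constant, and $x'$ is a constant multiple of $w$ rotated through a right angle. With $t=s$,
$$x=x^0+e_1t+e_2t^2$$
for independent vectors $e_1,e_2$. In $F'=u\cdot x'$, the cubic coefficient is $w'\cdot x''/2$, which vanishes because $w\cdot x'=0$. So $F$ has degree at most three in $t$.

If $K\neq0$, then $1/q=Ce^{l\kappa s}$ for an integer $l$ with $|l|\le2$. Comparing the $l$th Fourier coefficients in (12) gives $l^3-l\neq0$. After a change of sign of $\kappa$ if necessary, $l=2$. Since $q$ is real on a real interval, $\kappa$ is real. With $t=e^{\kappa s}$, integration gives
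$$x=x^0+e_1t+e_2t^3,$$
again with independent $e_1,e_2$. The equation $w\cdot x'=0$ says that $tu_+\cdot x'=t^{-1}u_-\cdot x'$, and comparison of powers shows that both sides are multiples of $t^2$. Thus $F'=u\cdot x'$ is a combination of $t,t^2,t^3$. Again $F$ has degree at most three in $t$.

**Step 7: exclusion of the cubic.** In both cases $\Gamma(t)=(x,F)$ is a polynomial curve of degree at most three. By (2), for small $\sigma>0$ the graph of $F$ contains
$$X(t,\sigma)=\tfrac12\{\Gamma(t+\sqrt\sigma)+\Gamma(t-\sqrt\sigma)\}=\Gamma(t)+\tfrac\sigma2\Gamma_{tt}(t).$$
This is Cayley's ruled cubic. The form of (10) is invariant under affine changes of $x$, so we may assume that
$$x=(t,\,t^2+\sigma)\qquad\text{or}\qquad x=(t,\,t^3+3t\sigma)\ \text{ with }t>0.$$

Since $X_{tt}=2X_\sigma$ and $X_{\sigma\sigma}=0$, the two null directions of the Hessian of $F$ are $x_t$ and $x_\sigma$. By (8), the level curves of $\vartheta$ follow one of them. The curves in the direction $x_\sigma$ are straight, so $\vartheta=g(\sigma)$ with $g'\ne0$.

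In the first case $\nabla\sigma=(-2t,1)$, and (10) becomes
$$c_0+c_1t+c_2(t^2+\sigma)+c_3(t^3+3t\sigma)=g'(\sigma)^2\Big\{\sum_ib_i(x)(y_{i2}-2ty_{i1})^2-(\sigma-t^2)^2\Big\}.$$
Here $c_3\neq0$, because $F$ is not affine. The coefficient of $t^3$ inside the braces does not depend on $\sigma$, so $(g')^2$ is constant. Comparing coefficients of $\sigma^2$ then gives $g'=0$, a contradiction.

In the second case $3t\nabla\sigma=(-3(t^2+\sigma),1)$, and (10) becomes
$$9t^2F=g'(\sigma)^2\Big[\sum_ib_i(x)\{y_{i2}-3(t^2+\sigma)y_{i1}\}^2-4t^6\Big].$$
For fixed $\sigma$ this is a polynomial identity in $t$. Put $f_i=y_{i2}-3\sigma y_{i1}$, and let $d_i$ be the derivative of $b_i$ in the direction $(1,3\sigma)$. The coefficient of $t$ gives $\sum d_if_i^2=0$. Also $\sum d_i=0$ and $\sum d_iy_i=(1,3\sigma)$, so $\sum d_if_i=0$.

For all but finitely many $\sigma$, the three $f_i$ are distinct. The Vandermonde system then forces $d_1=d_2=d_3=0$, which contradicts $\sum d_iy_i=(1,3\sigma)$. This proves the local classification.

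**Step 8: global statement and converse.** Alternatives (a) and (b) say that $d\theta$ vanishes on a fixed hyperplane of $\mathbb T$. Alternative (c) says that $dv$ or $d^2v$ vanishes. For an analytic estimand, these identities extend from a ball to the convex set $\mathcal P$.

Conversely, let $\theta(P)=\theta(Q)$. Under (a), $V=g'(p)^2p(1-p)$ with $p=G(A)$. Under (b), $V=g'(\mathbb E_Gh)^2\operatorname{Var}_Gh$. Under (c), $V=\mathbb E_Gh_0$. The densities in a scenario are uniformly bounded, so pooled sample moments estimate these quantities consistently. $\square$

### A.4 Proof of Corollary 1

At $\delta=0$, comparison of $(P,Q)$ with $(G,G)$ gives (2). By Theorem 1, $\theta=g(\mathbb E_Ph)$. If $h$ takes two values, case 1 holds.

Otherwise choose $f\in\mathbb T$ with $\int hf\,d\mu=0$ and $\int h^2f\,d\mu=1$. For any pair $(P,Q)$, the perturbation (5) preserves $G$ and $\delta$. It changes $V$ by
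$$t\{(1-\gamma)^2g'(\mathbb E_Ph)^2-\gamma^2g'(\mathbb E_Qh)^2\}.$$
This must vanish. With $J=g^{-1}$, we obtain $r(\delta)=J'(s)/J'(s+\delta)$ whenever $s$ and $s+\delta$ lie in $\theta(\mathcal P)$. Differentiating the logarithm in $s$ shows that $J''/J'$ is a constant $c$. After an affine change of $h$, this gives case 2 if $c=0$ and case 3 otherwise.

Conversely, in case 1 the pair $(G(A),\delta)$ determines $P(A)$ and $Q(A)$, because $g$ is strictly monotone. In case 2, $V=\operatorname{Var}_Gh-\delta^2/4$. In case 3, $r\,\mathbb E_Ph=\mathbb E_Qh=(r+1)\mathbb E_Gh/2$. Substitution gives (3), with its right side multiplied by $c^{-2}$. $\square$

### A.5 Proof of Corollary 2

Take as support a finite rational arithmetic progression with at least three points. By Lemma 2, Theorem 1 and Remark 2, $\theta=g(\mathbb E_Ph)$ on the open simplex. This extends to the closed simplex by continuity, with $g$ strictly monotone.

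The point mass at an interior support point and the uniform distribution on its two neighbours have the same centre. Hence the second differences of $h$ vanish, and $h$ is affine. It is not constant, so it takes more than two values and $r=1$.

If $P$ has rational weights, choose the progression to contain both its support and its mean. Then $P$ and the point mass at its mean have the same value of $\theta$, namely that mean. Continuity covers all other weights. $\square$

### A.6 Proof of Theorem 2

Since $B>0$, the root $\theta(G)$ is unique. It therefore equals $\theta(P)=\theta(Q)$, and we take it to be zero. Write $P=G+D$ and $Q=G-D$. The positive and negative parts of $D$ are dominated by $G$ and have a common mass $e\le\varepsilon/2$.

Put $a'=\int\psi^2dD$ and $b'=D(|x|>k)$. By exchanging the arms, assume that $b'\ge0$. Then
$$b'\le b<B,\qquad a'\le\int_{1-e}^1H-\int_0^eH\le a.$$
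Moreover,
$$V(P,Q)=\frac12\left\{\frac{A+a'}{(B-b')^2}+\frac{A-a'}{(B+b')^2}\right\}=\frac{A(B^2+b'^2)+2a'Bb'}{(B^2-b'^2)^2}.$$
Replacing first $a'$ by $a\ge0$, and then $b'$ by $b$, cannot decrease this expression. This proves the bound.

The pooled empirical distribution converges weakly to $G$ in probability. The quantities $\theta,A,B,a,b$ are weakly continuous at $G$, because $\psi$ is bounded and continuous, the root is unique, and $G$ has no atoms. This completes (i).

For (ii), let $d(x)$ equal $1$ on the fraction $\varepsilon/2$ of $G$ with largest $|x|$, $-1$ on the fraction $\varepsilon/2$ with smallest $|x|$, and $0$ elsewhere. For $D=d\cdot G$, both arms are symmetric, $a'=a$ and $b'=b$. The bound is therefore attained.

Now fix $\rho\in(0,1)$, and let $P_t$ and $Q_t$ have $G$-densities $1+\rho d+t\psi$ and $1-\rho d-t\psi$. For small $|t|$ these densities are bounded away from zero, and $d_{\rm TV}(P_t,Q_t)\le\rho\varepsilon+k|t|\le\varepsilon$.

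Since $\mathbb E_{P_t}\psi=tA=-\mathbb E_{Q_t}\psi$, the continuous function $\theta(P_t)-\theta(Q_t)$ has the sign of $t$. It thus equals $\delta_j$ along some sequence $t_j\to0$. Safety in this scenario and Lemma 1 give
$$\mathbb P\{\widehat V_j\ge V(P_0,Q_0)-\eta/2\}\to1$$
under i.i.d. sampling from $G$. Finally, $V(P_0,Q_0)\to V_\varepsilon(G)$ as $\rho\uparrow1$. $\square$

## B Examples

Take the positive densities in $C^{11}[0,1]$, for which the following functionals satisfy S2. In each case the influence function has a vertex, jump or kink whose position moves with $P$, so (a) and (b) fail on every ball. It remains to exclude (c).

**Example 1 (Variance).** As a polynomial in the raw moments, $v$ has quartic part $-4(\mathbb E_PX)^4$. It is not affine in any direction that changes the mean.

**Example 2 (Quantile).** Here $v$ is a multiple of $p(\theta)^{-2}$. It is strictly convex in a direction that fixes $\theta$ and changes the density at $\theta$.

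**Example 3 (Trimmed mean).** Here $v$ is a multiple of the Winsorized variance. It is strictly concave in a direction that fixes both trimming points and changes the Winsorized mean.

**Example 4 (Huber's functional).** Suppose that $\theta-k$ or $\theta+k$ lies in $(0,1)$. In a direction that fixes $\theta$ and changes $P(|X-\theta|<k)$, the variance has the form (6) with a nonconstant denominator, and so is not affine.

None of these estimands admits a consistent blinded rule at any allocation ratio, however small the open model $\mathcal P$ is.
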